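# A note on a short proof of the Lipschitz property in multistage stochastic nonlinear programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kaňková (1996) showed that the objective functions of a multistage stochastic program are Lipschitz, with explicit constants, and have finite expectations. Her theorem assumes independent integrable random vectors, a Lipschitz final cost, Lipschitz right-hand sides, and either compact feasible sets or a bounded cost. The constraints must be feasible and satisfy one of three regularity conditions: a linear one, a convex one, or a uniform descent condition. We give a short, self-contained proof of all three cases. It moves a single feasible point and needs no Hausdorff distance, duality or quoted error bound. The same computation gives a constant that is at most the original one and cannot be lowered in general.

**Keywords**

multistage stochastic programming, objective functions, Lipschitz property, perturbed constraints, elementary proof

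## 1 INTRODUCTION

Let $M\ge 1$ and, for $k=0,\dots,M$, let

- $\xi^k$ be an $s$-dimensional random vector with support $Z^k$, and $\bar\xi^k=(\xi^0,\dots,\xi^k)$,
- $X^k\subset\mathbb R^n$ be a nonempty set,
- $\bar X^k=X^0\times\dots\times X^k$, $\bar Z^k=Z^0\times\dots\times Z^k$ and $D^k=\bar X^k\times\bar Z^k$.

A point $p=(\bar x^k,\bar z^k)\in D^k$ is a history of decisions and observations. Appending $x\in X^{k+1}$ and $z\in Z^{k+1}$ to it gives a point $(p,x,z)\in D^{k+1}$. Let, further, functions
$$g_0^M:D^M\to\mathbb R,\qquad f^r:\mathbb R^n\to\mathbb R^{l_r},\qquad h^r:D^{r-1}\to\mathbb R^{l_r},\qquad r=1,\dots,M,$$
be given. Norms are Euclidean, and inequalities between vectors hold componentwise.

The $(M+1)$-stage problem is to find
$$\inf\{\mathrm E\,g_0^0(x^0,\xi^0): x^0\in X^0\},\tag{1}$$
where, for $k=M-1,\dots,0$ and $p=(\bar x^k,\bar z^k)\in D^k$,
$$g_0^k(p)=\inf\big\{\mathrm E[g_0^{k+1}(p,x,\xi^{k+1})\mid\bar\xi^k=\bar z^k]:\ x\in X^{k+1},\ f^{k+1}(x)\le h^{k+1}(p)\big\}.\tag{2}$$
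For independent vectors, the conditional distribution in (2) is taken to be the distribution of $\xi^{k+1}$.

Theorem 1 of Kaňková (1996) gives conditions under which all the functions $g_0^k$ are Lipschitz. Its proof rests on an estimate of the Hausdorff distance between feasible sets. Two of the three cases of that estimate are referred to Kaňková (1980, 1994), and the passage to the infimum is referred to Kaňková (1978).

Backward induction is the usual way to obtain such results. Papi and Sbaraglia (2002, Theorem 4.4) use it for compact control sets, which they treat by a quantitative implicit function theorem. Akian, Chancelier and Tran (2020, Proposition 2) use it for finitely supported noise and assume that the feasible sets vary in a Lipschitz way. Ahmed, Cabral and Freitas Paulo da Costa (2019, Theorem 6 and Proposition 7) consider polyhedral constraints and quote the bound of Hoffman (1952). In each of these papers the main difficulty lies in the feasible sets.

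Here we prove Kaňková's theorem in full, including the estimate for the feasible sets, without using any of these results. Section 2 shows how to move a feasible point when the right-hand side changes. Section 3 inserts the moved point into (2). The origins of the ideas are recorded after each proof, and Section 4 compares the proof with the earlier ones.

## 2 DEFINITIONS AND AN AUXILIARY ASSERTION

For $r=1,\dots,M$ put
$$K^r(y)=\{x\in X^r: f^r(x)\le y\},\qquad Y^r=h^r(D^{r-1}).$$
In this section the stage $r$ is fixed and its index is omitted. We consider three alternative assumptions, each of which determines a constant $C=C(r)$.

**i.1**

- a. $X$ is a product of intervals, for example $\mathbb R^n$ or $\mathbb R^n_+$.
- b. The constraints, here and in (2), are linear equations: $K(y)=\{x\in X:Ax=y\}$, where $A$ is an $l\times n$ matrix of rank $l$.
- c. $K(y)\neq\emptyset$ for $y\in Y$.
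- d. $C=l\max|(B^{-1})_{ij}|$, the maximum being over all $i,j$ and all nonsingular $l\times l$ submatrices $B$ of $A$.

**i.2**

- a. $X$ is convex and bounded, and $f_1,\dots,f_l$ are convex on $X$.
- b. For some $\varepsilon>0$, $K(y)\ne\emptyset$ throughout the $\varepsilon$-neighbourhood of $Y$.
- c. $C=(\operatorname{diam}X)/\varepsilon_0$, where $0<\varepsilon_0<\varepsilon$.

**i.3** There are $d_1,\gamma>0$ with the following properties.

- a. Whenever $u\in X$ and $b\in\operatorname{conv}Y$ satisfy $\max_i(f_i(u)-b_i)=0$, there is a unit vector $e$ such that
$$u+de\in X,\qquad f_i(u+de)\le f_i(u)-\gamma d\qquad\text{for all } i \text{ and all } d\in(0,d_1).\tag{3}$$
- b. $K(y)\ne\emptyset$ for $y\in Y$.
- c. $C=1/\gamma$.

**Remark 1** Each assumption is implied by the one with the same label in Kaňková (1996). We have omitted requirements that are not used: in i.1, compactness and the nonsingularity of *every* $l\times l$ submatrix; in i.2, closedness of $X$; and in i.3, the conditions on further right-hand sides.

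The original i.1 has $X=\mathbb R^n$ and compact feasible sets, which literally forces $l=n$. Sign restrictions may have been intended, so we allow any product of intervals. Inequalities converted into equations by slack variables are covered as well: apply Lemma 1 to the enlarged system and delete the slack coordinates.

**Lemma 1** *Let one of* i.1, i.2, i.3 *hold, and let $y,y'\in Y$. For every $x\in K(y)$ there is $x'\in K(y')$ with*
$$\|x'-x\|\le C\|y'-y\|.$$

**Proof.** Put $\delta=\|y'-y\|$. We may suppose that $\delta>0$.

*Case* i.1. Take $u\in K(y')$. Reversing coordinate axes changes neither $C$ nor the form of $X$, so we may suppose that $u\ge x$. We show that for every $v\ge0$ with $Av=y'-y$ there is $w$ with
$$0\le w\le v,\qquad Aw=y'-y,\qquad \|w\|\le C\delta .$$
This suffices: for $v=u-x$, the point $x'=x+w$ satisfies $x\le x'\le u$ and $Ax'=y'$, so it lies in $K(y')$.

We use induction on the size of the support of $v$. If the columns of $A$ indexed by the support are independent, complete them to a nonsingular submatrix $B$. Then $\|v\|=\|B^{-1}(y'-y)\|\le C\delta$ by the Cauchy–Schwarz inequality, and we take $w=v$.

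Otherwise, some $q\ne0$ with $Aq=0$ vanishes outside the support of $v$. The line $v+\mathbb Rq$ meets $\mathbb R^n_+$ in a half-line or a segment, and each end point has smaller support than $v$. The end point of a half-line is $\le v$, so its vector $w$ also serves for $v$. In the case of a segment, $v$ is a convex combination of the two end points, and the same combination of their vectors $w$ serves for $v$.

*Case* i.2. The point $b=y'+\varepsilon_0(y'-y)/\delta$ lies at distance $\varepsilon_0$ from $y'$, so there is $u\in K(b)$. For $t=\delta/(\delta+\varepsilon_0)$ we have $y'=(1-t)y+tb$. By convexity, $x'=(1-t)x+tu$ belongs to $K(y')$, and $\|x'-x\|\le t\operatorname{diam}X\le C\delta$.

*Case* i.3. A direction satisfying (3) exists at *every* point $u\in K(y)\setminus K(y')$. Indeed, the continuous function $b\mapsto\max_i(f_i(u)-b_i)$ is nonpositive at $y$ and positive at $y'$. It therefore vanishes somewhere on the segment $[y,y']\subset\operatorname{conv}Y$.

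Choose a positive integer $N$ with $d=\delta/(N\gamma)<d_1$. Starting at $x$, take steps of length $d$ in such directions for as long as the current point is outside $K(y')$. Each step stays in $X$ and lowers every $f_i$ by at least $\delta/N$, so the point remains in $K(y)$. After $N$ steps we would have $f_i\le y_i-\delta\le y_i'$ for all $i$. Hence a point $x'\in K(y')$ is reached in at most $N$ steps, and $\|x'-x\|\le Nd=C\delta$. $\square$

The estimate in case i.1 is a form of Hoffman's bound; for exact constants under box constraints see Peña, Vera and Zuluaga (2023). Reducing a support along a kernel vector is the classical device behind the sign-preserving decompositions of Rockafellar (1969). For the use of such decompositions in proximity estimates see Ekbatani, Natura and Végh (2021). The convex combination in case i.2 is that of Robinson (1975).

In case i.3, a single step along (3) is already used by Kaňková (1996), and descent is a standard source of error bounds (Ioffe 2015, Section 7.1; Han 2026). The shortcut here is that the step is available on the whole of $K(y)\setminus K(y')$ and never leaves $K(y)$. It can therefore be repeated with $y$ and $y'$ held fixed.

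## 3 THE MAIN RESULT

The remaining data are subject to the following assumption.

**L.2**

- a. For $k=0,\dots,M-1$ and $i=1,\dots,l_{k+1}$, the function $h_i^{k+1}$ is Lipschitz on $D^k$ with constant $\bar L_i(k)$.
- b. The function $g_0^M$ is Lipschitz on $D^M$ with constant $\bar L_0(M)$.

We put
$$a_r=C(r)\Big(\sum_{i=1}^{l_r}\bar L_i(r-1)^2\Big)^{1/2},\qquad \Lambda_k=\bar L_0(M)\prod_{r=k+1}^M\sqrt{1+a_r^2}.$$

**Theorem 1** *Suppose that*

1. *each stage $r=1,\dots,M$ satisfies one of* i.1, i.2, i.3, *with constant $C(r)$,*
2. L.2 *holds,*
3. *for each $k=0,\dots,M-1$, either all the sets $K^{k+1}(h^{k+1}(p))$, $p\in D^k$, are compact, or $g_0^M$ is bounded,*
4. *$\xi^0,\dots,\xi^M$ are independent and have finite expectations.*

*Then, for every $k=0,\dots,M$,*

1. *$\mathrm E\,g_0^k(\bar x^k,\bar\xi^k)$ exists and is finite for every $\bar x^k\in\bar X^k$,*
2. *$g_0^k$ is finite and Lipschitz on $D^k$ with constant $\Lambda_k$, and hence also with constant*
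$$\bar L_0(k)=\bar L_0(M)\prod_{r=k+1}^M\Big[1+C(r)\sum_{i=1}^{l_r}\bar L_i(r-1)\Big].\tag{4}$$

**Proof.** A Lipschitz function of an integrable random vector is integrable, so the first assertion follows from the second. Also $\Lambda_k\le\bar L_0(k)$, since the Euclidean norm of a nonnegative vector is at most the sum of its components. It remains to prove that $g_0^k$ is finite and $\Lambda_k$-Lipschitz.

This holds for $k=M$. Assume it for $k+1$, and write $K=K^{k+1}$ and $h=h^{k+1}$. The function
$$G(p,x)=\mathrm E\,g_0^{k+1}(p,x,\xi^{k+1})$$
is finite and $\Lambda_{k+1}$-Lipschitz on $D^k\times X^{k+1}$. By independence, $g_0^k(p)$ is the infimum of $G(p,\cdot)$ over the nonempty set $K(h(p))$. The infimum is finite if this set is compact. It is also finite if $g_0^M$ is bounded, because expectations and infima over nonempty sets preserve the bound.

Let $p,p'\in D^k$ and $x\in K(h(p))$. By Lemma 1 and L.2.a, there is $x'\in K(h(p'))$ with $\|x'-x\|\le a_{k+1}\|p'-p\|$. Therefore
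$$g_0^k(p')\le G(p',x')\le G(p,x)+\Lambda_{k+1}\sqrt{1+a_{k+1}^2}\,\|p'-p\|=G(p,x)+\Lambda_k\|p'-p\|.$$
Take the infimum over $x$, and then exchange $p$ and $p'$. $\square$

The last step is the standard comparison argument. Its form with an arbitrary feasible point, which needs no minimizer, is used for polyhedra by Ahmed, Cabral and Freitas Paulo da Costa (2019).

**Remark 2** With the constant (4), Theorem 1 contains Theorem 1 of Kaňková (1996), once two misprints are corrected.

- The upper limit of the sum in (4) appears there as $l_{r+1}$. The constants $\bar L_i(r-1)$ are defined for $i\le l_r$, and the original proof uses this range.
- The maximum in i.1.d appears without absolute values, and these are necessary. For $M=n=l_1=1$, $X^0=X^1=\mathbb R$, $A=(-1)$, $h^1=x^0$ and $g_0^1=x^1$, we get $g_0^0=-x^0$. The value $C(1)=-1$ would assign this function the Lipschitz constant $0$.

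**Remark 3** The constants $\Lambda_k$ cannot be lowered in general. Let $n=l_r=1$, let every $X^k$ be $\mathbb R$, and let $L,a_1,\dots,a_M>0$ be given. Define unit vectors $e_r\in\mathbb R^{r+1}$ by
$$e_0=1,\qquad e_r=(e_{r-1},a_r)\big/\sqrt{1+a_r^2}.$$
Take the cost $g_0^M=L\langle e_M,\bar x^M\rangle$ and the constraints $x^r=a_r\langle e_{r-1},\bar x^{r-1}\rangle$. These satisfy i.1 with $C(r)=1$. At the unique feasible point of stage $r$,
$$\langle e_r,\bar x^r\rangle=\sqrt{1+a_r^2}\,\langle e_{r-1},\bar x^{r-1}\rangle .$$
Thus $g_0^k=\Lambda_k\langle e_k,\bar x^k\rangle$, whose least Lipschitz constant is $\Lambda_k$.

## 4 CONCLUSION

The proof consists of one construction of a feasible point for each assumption and one inequality for the induction.

The original proof treats i.3 by separating close right-hand sides from distant ones. For close ones it introduces their componentwise minimum and maximum, a neighbourhood of $\operatorname{conv}Y$ containing these, an auxiliary set of points with an active constraint, and inclusions among four feasible sets. For distant ones it adds the triangle inequality for the Hausdorff distance. A single walk inside $K(y)$ replaces all of this. The three steps that the original refers to other papers are proved above in a few lines each. We know those papers only through Kaňková (1996), so our arguments for these steps may overlap with theirs.

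A proof assembled from general results would rely on Hoffman's bound with an explicit constant and on a nonconvex error bound, such as Lemma 7.1 of Ioffe (2015). The former is usually derived by duality or by decomposing polyhedral cones. The latter rests on Ekeland's principle and needs a complete space, whereas $X$ need not be closed in i.3. Here they are replaced by an induction on the support and by finitely many steps of equal length. The convex case and the backward induction are the standard arguments, and no novelty is claimed for them.
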